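# Stable X-ray transforms with non-smooth inverse Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the geodesic X-ray transform $I$ of a simple manifold $M$, Monard, Nickl and Paternain proved that $(I^*I)^{-1}$ maps $C^\infty(M)$ onto $d_M^{-1/2}C^\infty(M)$, and deduced a Bernstein–von Mises theorem. We ask whether these conclusions follow from stable invertibility of $I$ alone, and show that they do not. We construct isotropic metrics on a three-dimensional ball, with a strictly convex function, for which $I$ obeys the sharp two-sided stability estimate but $(I^*I)^{-1}\psi$ has interior singularities for an open dense set of smooth $\psi$. The critical Sobolev exponent is identified: it is the first value at which a transfer operator, built from the magnifications between conjugate points, has spectral radius one. On these manifolds every smooth functional has a finite Cramér–Rao bound, yet the Bernstein–von Mises theorem fails for weighted Matérn priors.

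## 1. Introduction

In a medium of variable wave speed, tomographic data are integrals of an unknown function $f$ along the geodesics of a Riemannian manifold $(M,g)$. With Gaussian white noise $\mathbb W$ on $L^2_\mu(\partial_+SM)$, one observes
$$Y=If+\varepsilon\mathbb W,\qquad If(X,v)=\int_0^{\tau(X,v)}f(\gamma_{X,v}(t))\,dt .$$
Inference on $\langle f,\psi\rangle$ is governed by the information operator $N=I^*I$. The least favourable direction is $N^{-1}\psi$, and the Cramér–Rao bound is $\|IN^{-1}\psi\|^2$. Let $d_M$ be a smooth version of the distance to $\partial M$. Monard, Nickl and Paternain [MNP] showed that
$$N:d_M^{-1/2}C^\infty(M)\to C^\infty(M)\quad\text{is bijective}\tag{1.1}$$
when $M$ is simple. This places $N^{-1}\psi$ in the Cameron–Martin space of their priors, which is what drives their Bernstein–von Mises theorem.

In dimension at least three, injectivity is known well beyond the simple case. It holds whenever $M$ has strictly convex boundary and a strictly convex function [UV, PSUZ], and such manifolds may have conjugate points. This suggests a question. *Suppose that $\|If\|$ is equivalent to the same Sobolev norm of $f$ as in Euclidean geometry. Must the least favourable direction of a smooth functional be smooth inside $M$?*

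The answer is no, for an optical reason. A pair of conjugate points carries an oscillation from one place to another and rescales its wavelength by a magnification factor. In three dimensions such pairs can form closed chains whose total magnification differs from one. Inverting $N$ sums over repeated passages through these chains, and this feeds arbitrarily high frequencies. Regularity ends at the Sobolev exponent where the gain in frequency balances the loss in amplitude.

Earlier work on conjugate points has a different emphasis. On surfaces they destroy stability [MSU]. In higher dimensions, $N$ splits into a pseudodifferential operator and Fourier integral operators under hypotheses on the caustics, and further hypotheses make the latter of lower order [SU, HU]. See [JR] for a recent account, and [Mo] for a survey of isomorphism theorems like (1.1). Bernstein–von Mises theorems are known to fail in other inverse problems because the Fisher information vanishes [NP]. To our knowledge, no loss of smoothness of $N^{-1}\psi$ was known for a stably invertible X-ray transform.

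The closest analogue is in complex analysis. On worm domains the $\bar\partial$-Neumann operator is bounded on $L^2$ but does not preserve smoothness. We borrow the plan of that proof, which combines Barrett's scaling argument [Ba] with Christ's a priori estimates at non-exceptional exponents [Ch]. Dependence of ellipticity on the Sobolev exponent is also known for operators containing a dilation [SS]. The main work here is to extract a dilation-invariant model from $N$, with no assumption on the type of the caustics, and to realise the instability geometrically.

Section 2 contains the statements. The statistical result is proved in Section 3, the inversion theorem in Section 4, and the existence of examples in Section 5.

## 2. Main results

### 2.1. A Sobolev threshold for the information operator

Points of $\mathbb R^3$ are written $X=(x,z)$ with $x\in\mathbb R^2$. Let $M\subset M_1^{\rm int}$ be closed balls about the origin, and let $g$ be a smooth metric on $M_1$. Put $E=\{z=0\}$ and $\Sigma=E\cap M$.

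**Condition 2.1.**

1. There is $F\in C^\infty(M_1)$ with positive definite Hessian for which $M$ and $M_1$ are regular sublevel sets.
2. The surface $E\cap M_1$ is totally geodesic.
3. Along a geodesic of $E\cap M_1$, a non-zero Jacobi field perpendicular to $E$ has at most two zeros.

For $(x,v)\in S\Sigma$, let $b(t)$ be the signed length of the Jacobi field perpendicular to $E$ with $b(0)=0$ and $b'(0)=1$. If $b$ vanishes at some $t_1>0$, put
$$y(x,v)=\gamma_{x,v}(t_1),\qquad m(x,v)=1/|b'(t_1)| .$$
The number $m$ is the lateral magnification from $x$ to $y$. For $s\in\mathbb C$ define the *transfer operator*
$$T_s\phi(x)=\frac1\pi\int_{\{v\in S_x\Sigma\,:\ y(x,v)\in\Sigma\}}m(x,v)^{s+3/2}\,\phi(y(x,v))\,dv .\tag{2.1}$$
The map $(x,v)\mapsto(y,-\dot\gamma(t_1))$ is the restriction of a smooth involution to a compact set. Hence $T_s$ is an entire family of bounded operators on $L^2(\Sigma)$. With $r(\cdot)$ the spectral radius and $\inf\emptyset=\infty$, let
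$$s_*=\inf\{s\ge-\tfrac12:\ r(T_s)\ge1\}.$$

The next condition says that refocusing is exceptional, apart from that forced by $E$. A *frame* is a triple $(X,v,\xi)$ with $v,\xi\in T_XM_1$ orthonormal. It determines the Jacobi field $J$ along $\gamma=\gamma_{X,v}$ with $J(0)=0$ and $J'(0)=\xi$. The frame is *conjugate at time* $t_0>0$ if $J(t_0)=0$ and $\gamma([0,t_0])\subset M_1^{\rm int}$. For nearby frames, $|J|^2$ has a non-degenerate minimum near $t_0$. At this minimum we set
$$q(X,v,\xi)=\mathrm{vol}_g(\dot\gamma,J,J').$$
This is a smooth function whose modulus is comparable to the minimum of $|J|$.

Let $\mathcal N\subset SM_1$ be the unit normal bundle of $E$. Near a conjugate frame lying over $\mathcal N$, we have $q=0$ whenever $(X,\xi)\in\mathcal N$, since the zeros of $b$ are simple. So for $w\in T_{(X,\xi)}SM_1$ with $(X,\xi)\in\mathcal N$, the derivative $\partial_wq$ does not depend on how $w$ is lifted to the space of frames.

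**Condition 2.2.** Near every conjugate frame the following hold, with $v$ ranging over the unit circle of $\xi^\perp$.

1. For each $(X,\xi)\notin\mathcal N$, we have $q\neq0$ for almost every $v$.
2. For each $(X,\xi)\in\mathcal N$ and each $w$ not tangent to $\mathcal N$, we have $\partial_wq\ne0$ for almost every $v$.

Write $H^s_M$ for the elements of $H^s(\mathbb R^3)$ supported in $M$, and $H^s(M)$ for restrictions to $M^{\rm int}$. As in [MNP], $H^{-1/2(s)}(M)$ is Hörmander's transmission space, recalled in Section 4.3. It is contained in $H^s_{\rm loc}(M^{\rm int})$, and the intersection over all $s$ is $d_M^{-1/2}C^\infty(M)$.

**Theorem 2.3.** *Assume Conditions 2.1 and 2.2. Then $s_*>-1/2$, and the following hold.*

*a) We have $\|If\|_{L^2_\mu}\asymp\|f\|_{H^{-1/2}}$ on $H_M^{-1/2}$, so $N:H^{-1/2}_M\to H^{1/2}(M)$ is a homeomorphism. Moreover $\|I(d_M^{-1/2}h)\|\le C\|h\|_\infty$ for $h\in C(M)$, and $\|IN^{-1}\psi\|<\infty$ for $\psi\in C^\infty(M)$.*

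*b) For $-1/2\le s<s_*$, the map $N:H^{-1/2(s)}(M)\to H^{s+1}(M)$ is a homeomorphism.*

*c) For every $s>s_*$ there is a proper closed subspace $\mathcal R\subset C^\infty(M)$ such that*
$$N^{-1}\psi\notin H^s_{\rm loc}(M^{\rm int})\qquad\text{for all }\psi\in C^\infty(M)\setminus\mathcal R .$$

Polynomials are dense in $C^\infty(M)$, so the open dense set in c) contains a monomial. The proof shows that it also contains functions in $C_c^\infty(M^{\rm int})$. We make no claim at $s=s_*$.

### 2.2. Media with a finite threshold

Consider the radial metric $g_0=(1+|X|^2)^{-1/3}|dX|^2$ and the Fréchet space
$$\mathcal G=\{\omega\in C^\infty(M_1):\ \partial_z\omega=0\text{ on }E\}.$$

**Theorem 2.4.** *Suppose the radius of $M$ is large enough. There is an open set $\mathcal U\subset\mathcal G$, with $0$ in its closure, such that $g=e^{2\omega}g_0$ satisfies Condition 2.1 and $s_*<\infty$ for all $\omega\in\mathcal U$. Condition 2.2 holds on a residual subset of $\mathcal U$.*

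Thus (1.1) fails for smooth isotropic media arbitrarily close to a radial one.

**Remark 2.5** (Role of symmetry). For $g_0$ itself, $m(x,v)=\varrho(y)/\varrho(x)$, where $\varrho$ is the warping function of Section 5.1. Magnifications then cancel along closed chains, so the construction has to break radial symmetry. It keeps a totally geodesic surface, and we assert nothing about generic metrics without one.

### 2.3. Failure of the Bernstein–von Mises theorem

We use the prior of [MNP, Remark 2.6]. Thus $f=d_M^{-1/2}h$, where $h$ is a Matérn process with reproducing kernel Hilbert space $H^\alpha(M)$, $\alpha>3/2$. Let the data be generated by $f_0=d_M^{-1/2}h_0$ with $h_0\in C(M)$, and let $\bar f$ be the posterior mean.

Since $H^\alpha(M)$ is dense in $C(M)$, the concentration function is finite at every radius. So [MNP, Condition 2.3] holds if $\delta_\varepsilon\to0$ slowly enough. On a simple manifold, credible intervals for $\langle f,\psi\rangle$ therefore have asymptotically exact coverage for all $\alpha>3/2$, all $h_0\in C(M)$ and all smooth $\psi$.

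**Theorem 2.6.** *Assume Conditions 2.1 and 2.2 and $s_*<\infty$. Let $l\ge0$ be an integer and $\alpha>l+2+\max(s_*,0)$. For every $\psi$ in an open dense subset of $C^\infty(M)$, there is a residual set of $h_0\in C^l(M)$ with the following property. Along some sequence $\varepsilon\to0$,*
$$\varepsilon^{-1}|\langle\bar f-f_0,\psi\rangle|\to\infty\quad\text{in probability},$$
*and the coverage of the central credible interval for $\langle f,\psi\rangle$, at any fixed level, tends to zero.*

## 3. Proofs for Section 2.3

Let $\mathcal H$ be $H_M^{-1/2}$ with the inner product $\langle If,If'\rangle$, and put $u=N^{-1}\psi$. Then $\langle f,\psi\rangle=\langle f,u\rangle_{\mathcal H}$.

By Theorem 2.3a, the prior is a Gaussian measure on $\mathcal H$ with dense Cameron–Martin space $d_M^{-1/2}H^\alpha(M)$. Let $(e_k)$ be an orthonormal eigenbasis of its covariance, with eigenvalues $c_k>0$. The squared Cameron–Martin norm is $\sum f_k^2/c_k$.

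The variables $\langle Y,Ie_k\rangle$ form a conjugate Gaussian sequence model, as in [KVV]. So the posterior of $\langle f,\psi\rangle$ is normal with variance at most $\varepsilon^2\|u\|^2_{\mathcal H}$, and
$$\varepsilon^{-1}\langle\bar f-f_0,\psi\rangle=-B_\varepsilon(h_0)+O_P(1),\qquad B_\varepsilon(h_0)=\sum_k\frac{\varepsilon}{c_k+\varepsilon^2}\,u_kf_{0,k}.$$
Each $B_\varepsilon$ is a bounded functional on $C^l(M)$. By the Banach–Steinhaus theorem, it suffices to show that the $B_{2^{-j}}$ are not uniformly bounded.

Choose $s>\max(s_*,0)$ and $s'>l+3/2$ with $s+s'+1/2<\alpha$. Let $\psi$ lie outside the subspace $\mathcal R$ that Theorem 2.3c provides for this $s$.

Let $d_M^{-1/2}h_j$ be the projection of $u$ onto the span of those $e_k$ with $4^{-j-1}<c_k\le4^{-j}$, and let $a_j$ be its $\mathcal H$-norm. Then $\|h_j\|_{H^\alpha}\le C2^ja_j$. By duality,
$$\|h_j\|_{L^2}^2\le C\langle d_M^{-1/2}h_j,h_j\rangle\le Ca_j\|h_j\|_{H^{1/2}(M)} .$$
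Interpolating $H^{1/2}$ between $L^2$ and $H^\alpha$ gives the case $\sigma=0$ of the following bound, and a second interpolation gives the rest:
$$\|h_j\|_{H^\sigma}\le Ca_j\,2^{j(2\sigma+1)/(2\alpha+1)},\qquad0\le\sigma\le\alpha .\tag{3.1}$$

Suppose the $B_{2^{-j}}$ were uniformly bounded. Then $2^{j-1}a_j^2\le B_{2^{-j}}(h_j)\le C\|h_j\|_{H^{s'}}$. Using (3.1) at $s'$ and at $s$, we obtain
$$\|h_j\|_{H^s}\le C\,2^{-j}\,2^{j(2s+2s'+2)/(2\alpha+1)},$$
which is summable. Only finitely many $c_k$ exceed $1$, so $u\in d_M^{-1/2}H^s(M)$. This contradicts Theorem 2.3c and proves Theorem 2.6. ∎

## 4. Proofs for Section 2.1

### 4.1. Set-up and plan

Extend $g$ to $\mathbb R^3$, Euclidean outside a compact set. Replace $x_1$ by a primitive of the area density of $E$, and then $z$ by the primitive of the volume density that vanishes on $E$. In these coordinates the area form of $E$ is $dx$ and the volume form is $dx\,dz$, so $|dz|_g=1$ on $E$.

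We identify vectors with covectors, and $\mathcal N$ also denotes the conormal bundle of $E$. Geodesics are followed only inside $M_1$. By convexity, one that leaves $M$ does not return. Unlabelled norms are $L^2$ norms, and pseudodifferential operators ($\Psi$DOs) on $\mathbb R^3$ have compactly supported kernels.

Fix an even $\beta\in C_c^\infty(\mathbb R)$ with small support and equal to $1$ on $[-\delta,\delta]$. Fix $\chi\in C_c^\infty(M_1^{\rm int})$ equal to $1$ near $M$. We take its support so close to $M$ that a geodesic tangent to $\partial M$ at time $0$ avoids it for $|t|\ge\delta$. Put
$$Pf(X)=\chi(X)\int_{S_XM_1}\int\beta(t)\,(\chi f)(\gamma_{X,v}(t))\,dt\,dv,$$
and define $K$ in the same way with $1-\beta$ in place of $\beta$. Both operators are symmetric. On functions supported in $M$,
$$N=r_M(P+K),$$
where $r_M$ is restriction to $M^{\rm int}$. The operator $P$ is a classical $\Psi$DO of order $-1$ with principal symbol $4\pi^2\chi^2/|\xi|$. Its full symbol is even [MNP, Lemma 4.7].

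The remainder $K$ has the same order as $P$. We show that it fails to be compact only on packets of the form $\varphi(x,\lambda z)$ with $\lambda\to\infty$. On these packets $P+K$ has a limit which the Mellin transform turns into $1\pm T_s$. A blow-up argument then transfers the properties of this limit to $N$.

### 4.2. Structure of the remainder

Let $K_af(X)=\iint a(X,v,t)f(\gamma_{X,v}(t))\,dt\,dv$, where $a$ is smooth and compactly supported in $\{t\ne0,\ X\in M_1^{\rm int},\ \gamma_{X,v}(t)\in M_1^{\rm int}\}$.

**Lemma 4.1.** *Modulo a smoothing operator, $K_a$ is a finite sum of terms $\int K_\theta\,d\theta$, each attached to a conjugate frame. Here $K_\theta$ is a smooth family, compactly supported in $\theta\in\mathbb R$, of Fourier integral operators of order $-1$ associated with canonical graphs. In particular $K_a:H^s\to H^{s+1}$ for all $s$.*

*Each term has a symbol $p(X,\xi,\theta)$, homogeneous of degree one and defined near the output microsupports, with these properties.*

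1. *$(D_\theta-p(X,D,\theta))K_\theta$ has order $-1$.*
2. *For $|\xi|=1$ we have $|q(X,v^*,\xi)|\le C|p(X,\xi,\theta)|$. Here $\theta\mapsto v^*(X,\xi,\theta)$ is a regular parametrisation of an arc of the unit circle of $\xi^\perp$.*
3. *$p=0$ whenever $(X,\xi)\in\mathcal N$.*

*Proof.* Reversing $v$ if necessary, assume $t>0$. Fix $(X_0,v_0,t_0)$, and apply Fourier inversion to $f$ in normal coordinates centred at $\gamma_{X_0,v_0}(t_0)$. The phase is $\Phi=\eta\cdot\gamma_{X,v}(t)$. By partitions of unity we may work near $(X_0,v_0,t_0)$ and near one direction $\eta_0$. We call this the base point.

Let $\mathcal J$ be the Jacobi field along $\gamma_{X,v}$ with $\mathcal J(t)=0$ and $\mathcal J'(t)=\eta$. For fixed $\eta$, constancy of the Wronskian gives
$$d\Phi=\langle\eta,\dot\gamma\rangle\,\delta t+\langle\mathcal J'(0),\delta X\rangle-\langle\mathcal J(0),\delta v\rangle,\tag{4.1}$$
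where $\delta v$ is the covariant variation. If $d_{v,t}\Phi\neq0$ at the base point, the term is smoothing. Otherwise $\mathcal J\perp\dot\gamma$ and $\mathcal J(0)=0$ there. After scaling $\eta_0$, the vector $\xi_0=\mathcal J'(0)$ then completes a conjugate frame.

Parametrise unit vectors near $v_0$ as $v(X,\theta,\phi)$, with
$$\partial_\phi v=\xi_0,\qquad\nabla_{\delta X}v=\kappa\,\delta X^\perp$$
at the base point. Here $\delta X^\perp$ is the component perpendicular to $v_0$. To choose $\kappa$, write $V(t_0)=\mathsf CV(0)+\mathsf SV'(0)$ for Jacobi fields $V\perp\dot\gamma$. The Jacobi flow is symplectic, so
$$(\mathsf C+i\mathsf S)(\mathsf C+i\mathsf S)^*=\mathsf C\mathsf C^T+\mathsf S\mathsf S^T>0 .$$
Hence $\det(\mathsf C+\kappa\mathsf S)$ is a non-zero polynomial, and we take a real $\kappa$ that is not a root.

At the base point $\Phi_{tt}=0$ and $\Phi_{t\phi}=|\eta_0|^2$. Stationary phase in $(t,\phi)$ therefore gives $\int K_\theta\,d\theta$, where $K_\theta$ has an amplitude of order $-1$ and a phase $S(X,\theta,\eta)$ equal to the critical value of $\Phi$. Also $\partial_\eta S=\gamma_{X,v}(t)$, evaluated at the critical point.

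We check that $\partial_X\partial_\eta S$ is invertible at the base point. Let $\delta X$ be in its kernel, and let $\delta t,\delta\phi$ be the induced variations of the critical point.

- The part of $\delta(\partial_\eta S)$ perpendicular to $\dot\gamma$ is $(\mathsf C+\kappa\mathsf S)\delta X^\perp$. So $\delta X=\alpha v_0$ and $\delta t=-\alpha$ for some $\alpha$.
- Linearising $\Phi_t=0$ gives $|\eta_0|^2\delta\phi=0$. To first order, then, the geodesic and $\mathcal J$ are unchanged, and only the initial point slides.
- Linearising $\Phi_\phi=-\langle\mathcal J(0),\partial_\phi v\rangle=0$ now gives $\alpha|\xi_0|^2=0$.

Thus $S$ generates a canonical graph for each $\theta$. Define $p$ by $p(X,\partial_XS,\theta)=\partial_\theta S$. Then $D_\theta K_\theta$ and $p(X,D,\theta)K_\theta$ have the same leading amplitude, which proves (1).

At a critical point, $\mathcal J(0)$ is perpendicular to $v$ and to $\partial_\phi v$. By (4.1),
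$$|\mathcal J(0)|\asymp|p|,\qquad\xi=\partial_XS=\mathcal J'(0)+O(|p|).$$
Define $v^*=v(X,\theta,\phi^*)$ by solving $\langle\xi,v^*\rangle=0$ for $\phi^*$. Then $v^*-v=O(|p|)$. So the Jacobi field of the frame $(X,v^*,\xi)$ is $O(|p|)$ at the critical time, and (2) follows.

If $(X_0,\xi_0)\notin\mathcal N$, we shrink the neighbourhood so that (3) is vacuous. Otherwise let $(X,\xi)\in\mathcal N$ be nearby. The Jacobi field $J$ of $(X,v^*,\xi)$ vanishes at some $t$ near $t_0$. With $\eta=J'(t)$, formula (4.1) shows that $(t,\phi^*)$ is the critical point, that $\partial_XS=\xi$, and that $\partial_\theta S=0$. ∎

### 4.3. Stability and the boundary

*Proof of Theorem 2.3a.* We use nearly tangent geodesics, as in the layer stripping of [UV]. For a smooth weight $\rho$ on $SM_1$, let $I_\rho f$ denote the integrals of $\rho\chi f$ along the geodesics of $M_1$. Then $I_\rho^*I_\rho$ is a $\Psi$DO of order $-1$ (see [FSU]) plus an operator $K_a$. So $I_\rho:H^{-1/2}\to L^2_\mu$ is bounded, and $\rho=1$ gives the upper bound.

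Now let $\rho\ge0$ equal $1$ where $dF(v)=0$ and be supported where $|dF(v)|$ is small. There is then $c>0$ such that
$$F(\gamma_{X,v}(t))\ge F(X)+2c\qquad\text{for }(X,v)\in\operatorname{supp}\rho,\ |t|\ge\delta .$$
Split $I_\rho^*I_1=P_\rho+K_\rho$ by means of $\beta$. The principal symbol of $P_\rho$ is $2\pi\chi^2|\xi|^{-1}$ times the integral of $\rho$ over the unit circle of $\xi^\perp$. It is positive near $M$, because $\xi^\perp$ meets $\ker dF$ non-trivially.

Choose a parametrix $Q$ whose kernel is supported in $\{|F(X)-F(X')|\le c\}$. Then $QP_\rho u=u+Ru$ for $u\in H_M^{-1/2}$, with $R$ smoothing. The operator $QK_\rho$ is bounded on every $H^s$. Its kernel has compact support in $\{F(X')\ge F(X)+c\}$, so it is nilpotent. Hence
$$u=(1+QK_\rho)^{-1}(QI_\rho^*I_1u-Ru).$$
Since $\|I_1u\|=\|Iu\|$, this gives $\|u\|_{H^{-1/2}}\le C\|Iu\|+C\|u\|_{H^{-1}}$. It also shows that $Iu=0$ forces $u$ to be smooth.

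On a manifold of dimension at least three with strictly convex boundary and a strictly convex function, $I$ is injective on smooth functions [UV; PSUZ, Theorem 1.6]. The usual compactness argument therefore removes the last term. As $H^{1/2}(M)$ is the dual of $H_M^{-1/2}$, the Lax–Milgram lemma shows that $N$ is invertible.

Finally, $H^{1/2}(M)\subset L^3$ and $d_M^{-1/2}\in L^{3/2}$, so $\|d_M^{-1/2}h\|_{H^{-1/2}}\le C\|h\|_\infty$. ∎

Recall that $H^{-1/2(s)}(M)=\Lambda_+^{(1/2)}e_MH^{s+1/2}(M)$. Here $e_M$ is extension by zero, and $\Lambda_+^{(1/2)}$ is an elliptic $\Psi$DO of order $1/2$ preserving support in $M$. For $-1<s<0$ this space equals $H^s_M$.

Near $M$, the operator $P$ agrees with an elliptic operator on a closed manifold whose type and factorisation index are $-1/2$. Grubb's theorem [Gr, Theorem 4.4], applied as in [MNP, Theorem 4.8], gives for $u\in H_M^{-1/2}$ and $s\ge-1/2$:
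$$r_MPu\in H^{s+1}(M)\iff u\in H^{-1/2(s)}(M).\tag{4.2}$$

Let $A$ be a $\Psi$DO of order zero that is microlocally the identity near the conormal bundle of $\partial M$, with microsupport close to that bundle. It has three properties.

- Its microsupport misses $\mathcal N$, since $E$ is transversal to $\partial M$.
- The operators $KA$ and $A^*K$ are smoothing. Indeed, $K$ only sees covectors perpendicular to the geodesics in its definition, and the choice of $\chi$ excludes those in the microsupport of $A$.
- We have $(1-A)H^{-1/2(s)}(M)\subset H^s$ for $s\geq-1/2$. Indeed, vector fields tangent to $\partial M$ commute with $e_M$. So $e_MH^k(M)$ is microlocally $H^k$ away from the conormal bundle for integers $k\ge0$, and we can interpolate.

Let $\Delta_j$, $j\ge0$, be Littlewood–Paley multipliers on $\mathbb R^3$. For $-1/2\le s_1\le s_2$, an *$(s_1,s_2)$-weight* is a sequence $\nu$ with $\nu_0=1$ and $2^{s_1}\le\nu_{j+1}/\nu_j\le2^{s_2}$. Put
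$$[u]_\nu=\sup_j\nu_j\|\Delta_j(1-A)u\| ,$$
and write $[u]_s$ when $\nu_j=2^{js}$.

**Lemma 4.2.** *For $u\in H_M^{-1/2}$, uniformly over $(s_1,s_2)$-weights,*
$$[u]_\nu\le C\sup_j2^j\nu_j\|\Delta_jKu\|+C\|Nu\|_{H^{s_2+1}(M)} .$$

*Proof.* The principal symbol of $P$ is positive near $M$. So there is a symmetric smoothing $R$ for which $P+R$ is coercive on $H_M^{-1/2}$. For $h\in H^{1/2}(\mathbb R^3)$, let $Gh\in H_M^{-1/2}$ solve $r_M(P+R)Gh=r_Mh$.

By (4.2) and the closed graph theorem, $(1-A)G:H^{s+1}\to H^s$ is bounded for $s\ge-1/2$. Since $G$ is symmetric and maps $H^{3/4}$ to $H^{-1/4}$, the same holds for $s=-3/4$. Thus
$$\|\Delta_j(1-A)G\Delta_kh\|\le C\,2^k2^{(k-j)s}\|\Delta_kh\| .$$
Use $s=s_2+1$ for $k\le j$ and $s=-3/4$ for $k>j$. Summing geometric series gives $[Gh]_\nu\le C\sup_k2^k\nu_k\|\Delta_kh\|$.

Now $u=G(\tilde\psi-Ku+Ru)$, where $\tilde\psi$ is an extension of $Nu$. The term $Ru$ is controlled by Theorem 2.3a. ∎

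### 4.4. An averaging lemma at the conormal bundle

The self-adjoint operators
$$W=(W_1,W_2,W_3)=(D_{x_1},\,D_{x_2},\,zD_z-i/2)$$
have a joint spectral resolution, given by the Fourier transform in $x$ and the Mellin transform in $z$. Their symbols $w_1,w_2,w_3$ are defining functions of $\mathcal N$.

Call a subset of $L^2(\mathbb R^3)$ *tight* if, for every $\epsilon>0$, it lies within $\epsilon$ of a set bounded in the graph norm of $W$. A $\Psi$DO of order zero is bounded for this graph norm.

The next lemma is a form of velocity averaging [GLPS, GG], with $W$ in place of the full gradient.

**Lemma 4.3.** *$K$ maps the unit ball of $H^{-1}$ to a tight set.*

*Proof.* Consider one term of Lemma 4.1, with $\theta$ in a compact interval $\Theta$. Let $f$ be smooth with $\|f\|_{H^{-1}}\le1$, and put $f_\theta=K_\theta f$. Then
$$\|f_\theta\|+\|(D_\theta-p(X,D,\theta))f_\theta\|\le C.\tag{4.3}$$

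Fix $\epsilon>0$. We claim that each covector $\varpi$ in the domain of $p$ has a conic neighbourhood with the following property. If $B$ has order zero and microsupport in it, then
$$\int Bf_\theta\,d\theta=h'+h'',\qquad\|h'\|\le C\epsilon\Big(\int\|Bf_\theta\|^2d\theta\Big)^{1/2}+\epsilon'.\tag{4.4}$$
Here $C$ depends only on $\Theta$, the number $\epsilon'>0$ is arbitrary, and $h''$ is bounded in graph norm uniformly in $f$.

*Case $\varpi\notin\mathcal N$.* By Lemma 4.1(2) and Condition 2.2(1), the zeros of $p(\varpi,\cdot)$ in $\Theta$ form a compact null set. Choose a cutoff $\chi_1(\theta)$ equal to $1$ near it with $\|\chi_1\|_{L^2}\le\epsilon$, and put $h'=\int\chi_1Bf_\theta\,d\theta$. The Cauchy–Schwarz inequality gives the bound on $h'$.

If the neighbourhood is small, ellipticity gives $(1-\chi_1)B=Q_\theta\,p(X,D,\theta)$ modulo order $-1$, with $Q_\theta$ of order $-1$. By (4.3) and integration by parts in $\theta$, the remainder $h''$ is bounded in $H^1$. It also has fixed compact support.

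*Case $\varpi\in\mathcal N$.* By Lemma 4.1(3), $p=\sum c_kw_k$ near $\varpi$, with $c_k$ homogeneous of degree zero. Put $c^0(\theta)=c(\varpi,\theta)$. Both $p$ and $q$ vanish on $\mathcal N$, and $|q|\le C|p|$. So Condition 2.2(2) shows that, for each $w\in S^2$, we have $c^0(\theta)\cdot w\neq0$ for almost every $\theta$. By compactness of $S^2$ there is $\sigma>0$ with
$$\big|\{\theta\in\Theta:|c^0(\theta)\cdot w|\le2\sigma\}\big|\le\epsilon^2\qquad\text{for all }w\in S^2.\tag{4.5}$$

Choose the neighbourhood so that $|c-c^0|\le\epsilon\sigma$ on it. With $V_\theta=Bf_\theta$, estimate (4.3) gives
$$(c^0\cdot W)V_\theta=D_\theta V_\theta-\sum_kW_kR_{k,\theta}V_\theta+O_{L^2}(1).\tag{4.6}$$
Here $R_{k,\theta}$ quantises $c_k-c_k^0$, cut off to the neighbourhood. Removing its low frequencies changes it by a smoothing operator, so we can arrange $\|R_{k,\theta}\|\le2\epsilon\sigma$.

Let $\chi_2$ be a cutoff to $[-2,2]$ that equals $1$ on $[-1,1]$. For $L>0$, define
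$$n_\theta(w)=1_{|w|>L}\,\chi_2\Big(\frac{c^0\cdot w}{\sigma|w|}\Big),\qquad n'_\theta(w)=\frac{1_{|w|>L}-n_\theta(w)}{c^0\cdot w}.$$
Let $h''=1_{|W|\le L}\int V_\theta\,d\theta$. Then
$$h'=\int n_\theta(W)V_\theta\,d\theta+\int n_\theta'(W)\,(c^0\cdot W)V_\theta\,d\theta .$$
By (4.5) and the Cauchy–Schwarz inequality at each $w$, the first integral has norm at most $\epsilon(\int\|V_\theta\|^2d\theta)^{1/2}$.

In the second integral, insert (4.6) and integrate by parts in $\theta$. We have $|w||n'_\theta|\le1/\sigma$ and $|n'_\theta|+|\partial_\theta n'_\theta|\le C_\sigma/L$. So its norm is at most $C\epsilon(\int\|V_\theta\|^2d\theta)^{1/2}+O(1/L)$. Taking $L$ large proves (4.4).

*Conclusion.* Choose finitely many such operators $B_j$ with $\sum B_j^*B_j=1$, modulo order $-1$, near the output microsupports. Removing low frequencies, we may assume $\|\sum B_j^*B_j\|\le2$. Then $\int f_\theta\,d\theta$ differs from $\sum B_j^*h_j'$ by a term bounded in graph norm. For small $\epsilon'$,
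$$\Big\|\sum B_j^*h'_j\Big\|^2\le2\sum\|h_j'\|^2\le C\epsilon^2\int\|f_\theta\|^2d\theta+\epsilon^2\le C\epsilon^2 ,$$
with $C$ independent of $\epsilon$. ∎

### 4.5. The model operator

From now on a hat denotes the Fourier transform in $z$ alone. Let $\mathcal T$ consist of the $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R^2\times(\mathbb R\setminus0))$. Let $\mathcal T_0\subset\mathcal T$ consist of those supported over $\Sigma^{\rm int}$. The unitary dilations
$$U_\lambda\varphi(x,z)=\lambda^{1/2}\varphi(x,\lambda z)$$
commute with $W$.

Given $\lambda_n\to\infty$, call a sequence $(h_n)$ *oscillating* if $\|h_n\|_{H^r}=O(\lambda_n^r)$ for every real $r$. The operators $\lambda_nP$ and $\lambda_nK$ preserve this property. For $\varphi\in\mathcal T$,
$$\lambda^{-r}\|U_\lambda\varphi\|_{H^r}\to\||D_z|^r\varphi\|.\tag{4.7}$$

For $\varphi\in\mathcal T_0$, let $\varphi_\lambda$ be $U_\lambda\varphi$ times a fixed cutoff in $C_c^\infty(M^{\rm int})$ that equals $1$ near $\operatorname{supp}_x\varphi\times\{0\}$. Then $\varphi_\lambda-U_\lambda\varphi=O(\lambda^{-\infty})$ in every Sobolev norm.

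**Lemma 4.4.** *a) If $(f_n)$ is oscillating, then $(U_{\lambda_n}^{-1}\lambda_nKf_n)$ is precompact in $L^2$.*

*b) For $\varphi\in\mathcal T$, as $\lambda\to\infty$ we have in $L^2$*
$$\lambda U_\lambda^{-1}PU_\lambda\varphi\to4\pi^2\chi(x,0)^2|D_z|^{-1}\varphi,$$
$$\lambda U_\lambda^{-1}KU_\lambda\varphi\to K_\infty\varphi:=4\pi\chi(x,0)\int m\,\chi(y,0)\,(|D_z|^{-1}\varphi)(y,-mz)\,dv .$$
*The integral runs over those $v\in S_xE$ for which $y(x,v)$ is defined.*

*Proof.* a) The sequence $h_n=\lambda_nKf_n$ is oscillating and has fixed compact support. It is tight by Lemma 4.3. Up to an arbitrarily small error it therefore equals $\chi_3(D/\lambda_n)h_n'$, where $\chi_3\in C_c^\infty(\mathbb R^3\setminus0)$ and the $h'_n$ have fixed compact support and bounded graph norm. Now
$$U_{\lambda_n}^{-1}\chi_3(D/\lambda_n)h_n'=\chi_3(0,D_z)U_{\lambda_n}^{-1}h'_n+O(1/\lambda_n).$$
The partial Fourier transform of the main term is bounded in $H^1(\mathbb R^3_{x,\zeta})$ and has fixed compact support. Rellich's theorem applies.

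b) The first limit follows by rescaling the symbol of $P$. For the second, part a) shows that pointwise convergence suffices. By the symmetry $(v,t)\mapsto(-v,-t)$, we may integrate over $t>0$ and multiply by $2$.

Let $\Phi(v,t)$ be the $z$-coordinate of the geodesic issuing from $(x,0)$. For the geodesic issuing from $(x,z/\lambda)$, this coordinate is $\Phi+zc/\lambda+O(\lambda^{-2})$ with a smooth $c(v,t)$. Since $\varphi$ decays rapidly in $z$, only a neighbourhood of $\{\Phi=0\}$ matters. There, Fourier inversion in $z$ gives an integral with phase $\lambda\zeta\Phi$ and a smoothly convergent amplitude.

Write $v$ in terms of its azimuth and its elevation $\phi$ above $E$. If $\Phi=\Phi_t=0$, the geodesic lies in $E$, so $\phi=0$ and $\Phi_\phi=b(t)$. For each azimuth, the only relevant critical point in $(t,\phi)$ is thus $(t_1,0)$. At this point $\Phi_{tt}=0$ and $\Phi_{t\phi}=b'(t_1)=-1/m$, so the Hessian has signature zero.

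On $\phi=0$, the function $c$ solves the same Jacobi equation as $b$, with $c(0)=1$. The Wronskian gives $c(t_1)=-m$. Stationary phase therefore produces the factor $2\pi m(\lambda|\zeta|)^{-1}e^{-im\zeta z}$, which gives the formula. ∎

On functions on $\Sigma\times(\mathbb R\setminus0)$ define
$$\mathcal L\hat u(x,\zeta)=\frac1\pi\int m\,\hat u(y,-\zeta/m)\,dv,$$
with the domain of integration of (2.1). For functions supported over $\Sigma$, the sum of the two limits in Lemma 4.4b acts over $\Sigma$ as $4\pi^2|\zeta|^{-1}(1+\mathcal L)$. This operator is symmetric, being a limit of symmetric operators.

For $\hat u$ even or odd in $\zeta$, substitute $V(x,r)=e^{(s+1/2)r}\hat u(x,e^r)$. Then $\mathcal L$ becomes
$$V\mapsto\pm\frac1\pi\int m^{s+3/2}\,V(y,r-\log m)\,dv,\tag{4.8}$$
with the minus sign for odd $\hat u$. This is the Fourier multiplier $\pm T_{s-i\tau}$, where $\tau$ is dual to $r$. The $L^2$ norm of $V$ corresponds to the norm of
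$$\mathcal H^s=L^2(\Sigma\times\mathbb R,|\zeta|^{2s}dx\,d\zeta).$$

Call a real $s$ *exceptional* if one of $1\pm T_{s+i\tau}$ fails to be invertible for some real $\tau$. Let $\|\hat u\|_k$ be the $L^2$ norm of $\hat u$ over $2^k\le|\zeta|\le2^{k+1}$, for $k\in\mathbb Z$.

**Lemma 4.5.** *Each $T_s$ is compact, $s_*>-1/2$, and there are at most countably many exceptional numbers. If $s_*<\infty$, then $1$ is an eigenvalue of $T_{s_*}$. Moreover, a solution of $(1+\mathcal L)\hat u=0$ vanishes in either of these cases:*

1. *$\|\hat u\|_k\le C\max(2^{k/2},2^{-ks})$ for all $k$, with $-1/2\le s<s_*$.*
2. *$\|\hat u\|_k\le C2^{-ks}$ for all $k$, with $s$ not exceptional.*

*Proof.* Let $\varphi_n\in\mathcal T$ be bounded in $L^2$, with $\zeta$-support in a fixed set $\{1/L\le|\zeta|\le L\}$. If $\lambda_n$ grows fast enough, then $(U_{\lambda_n}\varphi_n)$ is oscillating by (4.7), and $\lambda_nU_{\lambda_n}^{-1}KU_{\lambda_n}\varphi_n-K_\infty\varphi_n\to0$. By Lemma 4.4a, $(K_\infty\varphi_n)$ is precompact. So $\mathcal L$ is compact on functions with such $\zeta$-support.

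For large $L$, the function $\mathcal L\big(\phi(x)|\zeta|^{-s-1/2}1_{1/L\le|\zeta|\le L}\big)$ equals $|\zeta|^{-s-1/2}T_s\phi$ on $1\le|\zeta|\le2$. Hence $T_s$ is compact.

Apply the bound $\langle Nu,u\rangle\ge c\|u\|_{H^{-1/2}}^2$ to $u=\varphi_\lambda$, and let $\lambda\to\infty$. This gives $1+\mathcal L\ge c'>0$ on $\mathcal H^{-1/2}$. By (4.8), $1\pm T_{-1/2+i\tau}\ge c'$ for almost every $\tau$, and by continuity for every $\tau$. Hence $\|T_{-1/2}\|<1$.

By the analytic Fredholm theorem, $1\pm T_s$ are invertible off a discrete subset of $\mathbb C$. The spectral radius is continuous on compact operators, so $s_*>-1/2$, and $r(T_{s_*})=1$ if $s_*<\infty$. Since $T_{s_*}$ preserves positivity, the Krein–Rutman theorem makes $1$ an eigenvalue.

In case (1), splitting at $|\zeta|=1$ shows that $\hat u\in\mathcal H^{s+\epsilon}+\mathcal H^{-1/2-\epsilon}$ for every $\epsilon>0$. By (4.8) and $|T_{\sigma+i\tau}\phi|\le T_\sigma|\phi|$, the norm of $\mathcal L^n$ on $\mathcal H^\sigma$ is at most $\|T_\sigma^n\|$. For small $\epsilon$ this tends to zero at both exponents. So $\hat u=(-\mathcal L)^n\hat u\to0$.

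In case (2), the even and odd parts of $\hat u$ give tempered $L^2(\Sigma)$-valued functions $V$. Their Fourier transforms in $r$ are annihilated by the smooth invertible families $1\pm T_{s-i\tau}$, and hence vanish. ∎

### 4.6. Blow-up and proof of Theorem 2.3b,c

Let $\lambda_n=2^{j_n}\to\infty$, and let $u_n\in H_M^{-1/2}$ have norms bounded by a power of $\lambda_n$. Suppose that
$$\|\Delta_{j_n+k}(1-A)u_n\|\le\Omega_k\qquad(k\ge-j_n),\tag{4.9}$$
where the ratios $\Omega_{k+1}/\Omega_k$ are bounded above and below.

Along a subsequence, $U_{\lambda_n}^{-1}\Delta_{j_n+k}(1-A)u_n$ converges weakly for every $k$. The limit has $\zeta$-support in $|\zeta|\asymp2^k$. We call the sum $u_\infty$ of these limits a *profile*. It satisfies $\|\hat u_\infty\|_k\le C\Omega_k$. If $(h_n)$ is oscillating and $U_{\lambda_n}^{-1}h_n\to h$ in $L^2$, then dominated convergence in $k$ gives
$$\langle(1-A)u_n,h_n\rangle\to\langle u_\infty,h\rangle .\tag{4.10}$$

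We use (4.10) with $h_n$ equal to $U_{\lambda_n}\varphi$, $\lambda_nPU_{\lambda_n}\varphi$ or $\lambda_nKf_n$, where $\varphi\in\mathcal T$ and $(f_n)$ is oscillating. In each case $A^*h_n=O(\lambda_n^{-\infty})$, so the factor $1-A$ can be dropped.

Testing with $\varphi$ supported over the complement of $\Sigma$ shows that $u_\infty$ is supported over $\Sigma$. As $\hat u_\infty$ is locally square integrable, it is determined by its pairings with $\mathcal T_0$. Finally, Lemma 4.4b and symmetry give
$$\lambda_n\langle Nu_n,\varphi_{\lambda_n}\rangle\to2\pi\iint|\zeta|^{-1}\,(1+\mathcal L)\hat u_\infty\;\overline{\hat\varphi}\;dx\,d\zeta,\qquad\varphi\in\mathcal T_0.\tag{4.11}$$

**Lemma 4.6.** *Let $\nu^n$ be $(s_1,s_2)$-weights. Let $u_n\in H_M^{-1/2}$ satisfy $[u_n]_{\nu^n}=1$ and $Nu_n\to0$ in $H^{s_2+1}(M)$. Then for suitable $j_n\to\infty$, the sequence $\nu^n_{j_n}u_n$ has a non-zero profile, and*
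$$(1+\mathcal L)\hat u_\infty=0,\qquad\|\hat u_\infty\|_k\le C\max(2^{-ks_1},2^{-ks_2}).$$

*Proof.* By Lemma 4.2, for large $n$ there are $j_n$ with $2^{j_n}\nu^n_{j_n}\|\Delta_{j_n}Ku_n\|\ge c>0$. Theorem 2.3a gives $u_n\to0$ in $H^{-1/2}$, so $j_n\to\infty$.

The sequence $u_n'=\nu^n_{j_n}u_n$ satisfies (4.9) with $\Omega_k=\max(2^{-ks_1},2^{-ks_2})$. Since $\nu_{j_n}^n\le\lambda_n^{s_2}$, the left side of (4.11) for $u_n'$ is $O(\|Nu_n\|_{H^{s_2+1}})$. Thus the profile solves the homogeneous equation.

By the choice of $j_n$, there are unit vectors $e_n\in L^2$ with $|\langle u_n',\lambda_nK\Delta_{j_n}e_n\rangle|\ge c$. By Lemma 4.4a, $U_{\lambda_n}^{-1}\lambda_nK\Delta_{j_n}e_n$ converges along a subsequence to some $h$. Then (4.10) gives $|\langle u_\infty,h\rangle|\ge c$. ∎

*Step 1: a regularity criterion.* Let $s>-1/2$, $\psi\in H^{s+1}(M)$ and $u=N^{-1}\psi$. We claim that
$$[u]_s<\infty\quad\text{if either }s<s_*\text{ or }u\in H^s_{\rm loc}(M^{\rm int}).\tag{4.12}$$

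Put $\nu_j^n=2^{js}$ for $j\le n$, and $\nu_j^n=2^{ns-(j-n)/2}$ for $j>n$. The numbers $[u]_{\nu^n}$ are finite and increase to $[u]_s$. Suppose they are unbounded. Then Lemma 4.6 applies to $u/[u]_{\nu^n}$, with $s_1=-1/2$ and $s_2=s$, and produces a non-zero profile.

If $s<s_*$, this contradicts Lemma 4.5(1). If $u\in H^s_{\rm loc}(M^{\rm int})$, then for $\varphi\in\mathcal T_0$,
$$\nu^n_{j_n}|\langle u,\varphi_{\lambda_n}\rangle|/[u]_{\nu^n}\le C/[u]_{\nu^n}\to0 .$$
So the profile vanishes, which is again a contradiction.

*Step 2: proof of b).* The case $s=-1/2$ is part a). Let $-1/2<s<s'<s_*$. By (4.12) and the closed graph theorem, $(1-A)N^{-1}$ is bounded from $H^{s'+1}(M)$ to the Besov space $B^{s'}_{2,\infty}$. It is also bounded from $H^{1/2}(M)$ to $H^{-1/2}$. By real interpolation it maps $H^{s+1}(M)$ to $H^s$.

So for $\psi\in H^{s+1}(M)$ and $u=N^{-1}\psi$, we have $Ku=K(1-A)u+KAu\in H^{s+1}$. Then (4.2) gives $u\in H^{-1/2(s)}(M)$. Conversely, (4.2) and the same splitting of $K$ show that $N$ maps this space into $H^{s+1}(M)$. Continuity in both directions follows from the closed graph theorem.

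*Step 3: an a priori estimate beyond the threshold.* In proving c) we may decrease $s$, so assume that $s>s_*$ is not exceptional. Then
$$[u]_s\le C\|Nu\|_{H^{s+1}(M)}\qquad\text{for all }u\in H_M^{-1/2}\text{ with }[u]_s<\infty.\tag{4.13}$$
Otherwise Lemma 4.6, with $s_1=s_2=s$, would contradict Lemma 4.5(2).

By (4.13) and lower semicontinuity of $[\cdot]_s$ on $H_M^{-1/2}$, the subspace
$$\mathcal R=\{\psi\in C^\infty(M):[N^{-1}\psi]_s<\infty\}$$
is closed. By (4.12), it contains every smooth $\psi$ with $N^{-1}\psi\in H^s_{\rm loc}(M^{\rm int})$.

*Step 4: $\mathcal R$ is proper.* Suppose that $\mathcal R\supset C_c^\infty(M^{\rm int})$. Take $\varphi\in\mathcal T_0$, and put $\lambda_n=2^n$ and $u_n=\lambda_n^{-1}N^{-1}\varphi_{\lambda_n}$. By Theorem 2.3a and (4.13), the bound (4.9) holds with
$$\Omega_k=C\min(2^{k/2},2^{-ks}).$$
By (4.11), a profile satisfies $4\pi^2(1+\mathcal L)\hat u_\infty=|\zeta|\hat\varphi$.

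Multiply this equation by $\operatorname{sgn}(\zeta)|\zeta|^{s_*-1/2}$ and integrate in $\zeta$. Since $-1/2<s_*<s$, we have $\sum_k2^{ks_*}\Omega_k<\infty$, so the integrals converge absolutely in $L^2(\Sigma)$. We obtain
$$4\pi^2(1-T_{s_*})\int\operatorname{sgn}(\zeta)|\zeta|^{s_*-1/2}\hat u_\infty\,d\zeta=\int\operatorname{sgn}(\zeta)|\zeta|^{s_*+1/2}\hat\varphi\,d\zeta .$$
The right side can be any element of $C_c^\infty(\Sigma^{\rm int})$. So $1-T_{s_*}$ has dense range, and by the Fredholm alternative it is invertible. This contradicts Lemma 4.5 and completes the proof of Theorem 2.3. ∎

## 5. Proofs for Section 2.2

### 5.1. A magnifying closed chain

We return to the original coordinates. Write $g_0=d\ell^2+\varrho(\ell)^2g_{S^2}$, where $\varrho=|X|(1+|X|^2)^{-1/6}$. With $a=|X|^2/(1+|X|^2)$, we have $\varrho'=1-a/3\in(2/3,1]$.

The function $F=\frac34(1+|X|^2)^{2/3}$ satisfies $dF/d\ell=\varrho$, so its Hessian is $\varrho'g_0>0$. Away from the origin, the radial and tangential sectional curvatures satisfy
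$$\varrho^2K_{\rm rad}=\tfrac23a-\tfrac23a^2\ <\ \tfrac23a-\tfrac19a^2=\varrho^2K_{\rm tan}.\tag{5.1}$$

Let $\varphi$ be the polar angle in $E$. Along a non-radial geodesic of $E$, the angle to the radial direction changes by $\pi$ in total, at the rate $\varrho'|\dot\varphi|$. So the geodesic sweeps out a polar angle in $(\pi,3\pi/2)$.

Its Jacobi fields perpendicular to $E$ come from rotations, and are the multiples of the functions $\varrho\sin(\varphi-\varphi_0)$. They have at most two zeros. The same holds on radial geodesics, since three simple zeros would persist under perturbation. Thus $g_0$ satisfies Condition 2.1.

This condition is open in $\mathcal G$. For part (3), note that nearby metrics have uniformly bounded geodesic lengths and uniformly separated zeros, so three zeros would survive in a limit.

Choose a non-radial geodesic of $E$ whose closest point to the origin lies on the positive $x_2$-axis. It contains an arc $\gamma_1$ in the upper half plane, from $x_0=(-r_0,0)$ to $y_0=(r_0,0)$. Let $\gamma_2$ be the mirror image of this arc in the $x_1$-axis, run from $y_0$ to $x_0$. We take the radius of $M$ larger than $r_0$.

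Along both arcs the endpoints are conjugate in the direction normal to $E$, with $m=1$ by symmetry. By (5.1) and Sturm comparison, they are not conjugate within $E$.

Use geodesic polar coordinates $(t,\theta)$ in $E$ about $x_0$, with $\gamma_1$ at $\theta=0$. Let $b,c$ solve the normal Jacobi equation $b''+kb=0$ with initial data $(0,1)$ and $(1,0)$. Let $\chi_1(t)$ rise from $0$ to $1$ on a short interval of small positive times, and let $\chi_2(\theta)$ be a narrow cutoff equal to $1$ near $0$. For small $\epsilon>0$ put
$$\tilde b=b-\epsilon\chi_1(t)\chi_2(\theta)(b+\theta c),\qquad k_\epsilon=-(\tilde b''+k\tilde b)/\tilde b .$$
We define $k_\epsilon$ by this formula near $\operatorname{supp}\chi_1'\times\operatorname{supp}\chi_2$, where $b>0$, and extend it by zero to $E$. It is smooth and supported near one point of $\gamma_1$. Set
$$\omega_\epsilon=-\tfrac12(1+|x|^2)^{-1/3}z^2k_\epsilon(x).$$
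Then $\omega_\epsilon\to0$ in $\mathcal G$ as $\epsilon\to0$.

The conformal factor $e^{2\omega_\epsilon}$ leaves the metric of $E$ unchanged and replaces $k$ by $k+k_\epsilon$. So $\tilde b$ is the new normal Jacobi field on the geodesics from $x_0$ near $\gamma_1$. Nothing changes near $\gamma_2$.

Consider the chain $x_0\to y(\theta)\to x'(\theta,\theta')$ of conjugate points, where the second leg leaves $y(\theta)$ in a direction $\theta'$ close to that of $\gamma_2$. At the central values it closes up, and the product of the two magnifications is $1/(1-\epsilon)>1$.

The map $(\theta,\theta')\mapsto x'$ is a local diffeomorphism there, for the following reasons.

- The polar angle of $x'$ is that of $y$ plus $\pi$. So $\partial_{\theta'}x'$ is radial. It is non-zero, because $y_0$ and $x_0$ are not conjugate within $E$.
- At $y(\theta)$ we have $(1-\epsilon)b=\epsilon\theta c$. Here $c\ne0$, and $b$ is a non-zero multiple of $\varrho\sin\varphi$. Hence $\partial_\theta\varphi(y)\ne0$, and $\partial_\theta x'$ is not radial.

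By the inverse function theorem with parameters, there are a disc $O\ni x_0$, constants $c_2>0$ and $\Lambda>1$, and an open neighbourhood $\mathcal U_\epsilon$ of $\omega_\epsilon$ with the following property. For every $\omega\in\mathcal U_\epsilon$ and every $x\in O$, a set of pairs $(\theta,\theta')$ of measure at least $c_2$ leads from $x$ back into $O$ with total magnification at least $\Lambda$. Therefore, for $s\geq-1/2$,
$$T_s^21_O\ge c_2\Lambda^{s+3/2}1_O,\qquad\text{and so}\qquad r(T_s)^2\ge c_2\Lambda^{s+3/2}.$$
It follows that $s_*<\infty$. We shrink the $\mathcal U_\epsilon$ so that Condition 2.1 holds on them, and let $\mathcal U$ be their union.

### 5.2. Condition 2.2 is generic

We perturb high-order jets of the geodesic flow, in the manner of Klingenberg and Takens [KT]. Frames of conformal metrics are identified by scaling. Let $\partial_\vartheta$ be the vector field on frames that rotates $v$ about $\xi$. We distinguish two kinds of *bad data*.

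1. A conjugate frame with $(X,\xi)\notin\mathcal N$ at which $\partial_\vartheta^kq=0$ for $2\le k\le8$.
2. A conjugate frame with $(X,\xi)\in\mathcal N$, together with a direction $w=(\delta X,\delta\xi)$ modulo $T\mathcal N$, at which $\partial_\vartheta^k\partial_wq=0$ for $2\le k\le8$ and
$$(\langle\delta X,\xi\rangle,\langle\delta\xi,v\rangle)\ne(0,0).\tag{5.2}$$

Here $\delta\xi$ is covariant, and $T\mathcal N$ is given by $\langle\delta X,\xi\rangle=0$ and $\delta\xi=0$. So for a given $w\notin T\mathcal N$, (5.2) excludes at most two values of $v$. If there are no bad data, the zero sets in Condition 2.2 are therefore countable.

In both cases, seven equations are imposed on a manifold of dimension at most six. We show that they can be varied independently within $\mathcal G$.

*A variation formula.* Fix a frame conjugate at time $t_0$, with geodesic $\gamma$. Let $Z$ be the Jacobi field with $Z(t_0)=0$ and $Z'(t_0)=\dot\gamma\times J'(t_0)$. Suppose that $\omega$ vanishes near the endpoints of $\gamma$ and to order $n+2$ along $\gamma$, where $n\ge1$. Let $\dot q$ be the derivative of $q$ under $g\mapsto e^{2\epsilon\omega}g$ at $\epsilon=0$. We claim that $\dot q$ vanishes to order $n$ at the frame, and that
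$$\partial_1\cdots\partial_n\dot q=\pm\int_0^{t_0}\nabla^{n+2}\omega(V_1,\dots,V_n,J,Z)\,dt .\tag{5.3}$$
Here $\partial_i$ is any variation of the frame and $V_i$ is the Jacobi field it induces.

Indeed, the displacement $D(X,v,t)=\partial_\epsilon\gamma_{X,v}(t)$ solves
$$D''+R(D,\dot\gamma)\dot\gamma=\nabla\omega-2\,d\omega(\dot\gamma)\dot\gamma$$
with zero initial data. It therefore vanishes to order $n+1$ in $(X,v)$, for every $t$. The variation $\delta J$ of $J$ is the derivative of $D$ with respect to $v$ in the direction $\xi$, and it vanishes to order $n$.

Now $\dot q$ is a linear combination, with smooth coefficients, of $D$, $\delta J$ and their time derivatives. Its $n$-th derivatives are thus found by freezing the coefficients at the given frame. Since $J(t_0)=0$, the frozen expression is $\mathrm{vol}_g(\dot\gamma,\delta J,J')=\pm\langle\delta J,Z'\rangle(t_0)$. Differentiating the equation for $D$ along $V_1,\dots,V_n,J$, and applying Green's identity with $Z$, gives (5.3).

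*Choice of perturbations.* Let $V$ be the Jacobi field induced by $\partial_\vartheta$. For small $t>0$, the vectors $V(t)$ and $J(t)$ are independent. Choose such a time $t_*$ with $Z(t_*)\ne0$, at a point which $\gamma$ visits only once. If $\gamma\not\subset E$, choose this point off $E$.

Take coordinates $(t,y_1,y_2)$ near $\gamma(t_*)$ with $\gamma=\{y=0\}$. If $\gamma\subset E$, let $t$ and $y_1$ depend only on $x$, and let $y_2=z$. We take $\omega$ to be a monomial in $y$, times a narrow bump in $t$ and an even cutoff in each $y_i$. Such an $\omega$ belongs to $\mathcal G$, unless $\gamma\subset E$ and the monomial has degree exactly one in $z$.

For bad data of the first kind, fix $k\in\{2,\dots,8\}$. The symmetric product $V^kJZ$ is non-zero at $t_*$, so some monomial of degree $k+2$ makes (5.3) non-zero. If $\gamma\subset E$, we need an admissible monomial. One exists unless $V^kJZ$ is proportional to $\partial_{y_1}^{k+1}\partial_z$. By unique factorisation and the independence of $V$ and $J$, that would force $V\parallel\partial_{y_1}$ and $J\parallel\partial_z$. This is false for small $t_*$, because $\xi$ is not normal to $E$.

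For bad data of the second kind, use the monomial $y_1^{k+1}z^2$. The fields $V$ and $Z$ are tangent to $E$. So the integrand of (5.3) for $\partial_\vartheta^k\partial_w\dot q$ is the bump times
$$2(k+1)!\;dy_1(V)^k\,dy_1(Z)\,dz(J)\,dz(V_w),$$
where $V_w$ is induced by $\partial_w$. The normal component of $V_w$ solves the scalar Jacobi equation with initial data $(\langle\delta X,\xi\rangle,-\langle\delta\xi,v\rangle)$. By (5.2) it is not identically zero, so the integral is non-zero for suitable $t_*$.

In both cases, the $k$-th perturbation changes the $k$-th equation to first order and leaves the earlier ones unchanged. The seven equations therefore have an invertible triangular differential along a seven-dimensional subspace $\mathcal V\subset\mathcal G$.

*Conclusion.* Given a metric and a bad datum, this invertibility persists on a neighbourhood of the metric times a compact neighbourhood of the datum. Within the first neighbourhood, the metrics having a bad datum in the second form a closed set. This set meets each translate of $\mathcal V$ in a null set, since the intersection lies in the projection of a manifold of dimension at most six. Hence it is nowhere dense.

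As $\mathcal G$ is separable, countably many such neighbourhoods cover all pairs of a metric and a bad datum, conjugate time included. So Condition 2.2 holds on a residual subset of $\mathcal U$, and Theorem 2.4 is proved. ∎
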